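\documentclass[a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,xspace}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ws}{w^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\cheap}{\textsc{CheapSVRG}\xspace}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}

\title{Rate, error floor and memory in subsampled variance reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \cheap method of Shah, Asteris, Kyrillidis and Sanghavi replaces the full gradient of \textsc{Svrg} by an average over $s$ of the $n$ components. It converges linearly, but only down to an error floor. We determine how far this can be improved by any scheme that repeats one fixed update on uniformly random batches and keeps $m$ vectors between epochs. The update may be nonlinear and may use unlimited computation. It need only have a rest point at which it is differentiable.

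The floor can be removed only if $m\ge n/s$. When $m$ divides $n$, the best contraction factor on perfectly conditioned problems is then exactly $1-\pi$, where $\pi\le(s/n)^{n/m}$ is the probability that a batch contains $n/m$ prescribed components. Saving memory thus has an exponential cost in time. If the scheme must converge in polynomially many epochs and $m$ is well below $n/\log n$, the smallest possible floor is asymptotically that of \cheap divided by $m$. In particular, \cheap is asymptotically optimal, constant included, among schemes that keep one vector.
\end{abstract}

\section{Introduction}

Fitting a model to $n$ data points often amounts to solving
\begin{equation}\label{eq:problem}
\min_{w\in\R^p}F(w):=\frac1n\sum_{i=1}^n f_i(w),
\end{equation}
where each $f_i$ is convex and $L$-smooth and $F$ is $\gamma$-strongly convex. Ridge regression and regularized logistic regression are standard examples. We write $\ws$ for the minimizer and $\sigma^2=\frac1n\sum_i\|\nabla f_i(\ws)\|^2$.

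\textsc{Svrg}~\cite{JZ} solves~\eqref{eq:problem} at a linear rate, at the price of one full gradient per epoch. Shah, Asteris, Kyrillidis and Sanghavi~\cite{SAKS} proposed \cheap, which estimates that gradient from a uniformly random batch of $s<n$ components. They give a guarantee of linear convergence to a neighborhood of $\ws$. With the neighborhood measured in terms of $\sigma^2$, as in later work~\cite{LJ}, such a guarantee reads
\begin{equation}\label{eq:shape}
\E\,[F(w_T)-F(\ws)]\le C_0\,\rho^T+\phi\cdot\frac{\sigma^2}{2\gamma}.
\end{equation}
We call $\rho$ the \emph{rate} and $\phi$ the \emph{floor}.

Random batches alone do not force a floor. \textsc{Saga}~\cite{SAGA} uses the same batches and has $\phi=0$, but it stores a vector for every component, whereas \cheap carries a single vector from one epoch to the next. One might hope that $n/s$ vectors would remove the floor at little cost in speed. They do if the batches come from a fixed partition of the data. With uniformly random batches the answer is very different.

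\paragraph{Contributions.}
We ask: \emph{which pairs $(\rho,\phi)$ can a fixed update rule reach with batch size $s$ and $m$ stored vectors?}
\begin{itemize}
\item[$(i)$] We find the optimal rate without a floor. If $k=n/m$ is an integer, every such scheme has
\[
1-\rho\;\le\;\frac{s(s-1)\cdots(s-k+1)}{n(n-1)\cdots(n-k+1)} .
\]
A block scheme attains this exactly when $L=\gamma$. For any fixed $L/\gamma$, it attains it up to a factor that tends to $1$ as $m$ grows and the right-hand side shrinks.
\item[$(ii)$] We find the optimal floor at practical rates. If $1-\rho\ge n^{-O(1)}$, $m=o(n/\log (np))$ and $s/n$ is bounded away from $1$, then
\[
\phi\;\ge\;\frac{1-o(1)}{m}\cdot\frac{1-\sqrt\rho}{1+\sqrt\rho}\cdot\frac{n-s}{s(n-1)} .
\]
For $L=\gamma$ this is attained by \cheap when $m=1$, and by a linear filter for every $m$. In dimension one the bound persists, on the exponential scale, all the way to the rate in $(i)$.
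\item[$(iii)$] We show that a small counter does not remove the obstruction. With $Q$ counter values, the bound in $(i)$ holds with $mQ$ in place of $m$, up to a polynomial factor.
\end{itemize}

\section{Related work}

Frostig et al.~\cite{FGKS} and Harikandeh et al.~\cite{Har} also subsample the full gradient of \textsc{Svrg}, and they avoid a floor by letting the batch grow. Lei and Jordan~\cite{LJ} keep the batch size fixed and randomize the epoch length. They obtain~\eqref{eq:shape} with $\phi=O(1/s)$, without the boundedness assumptions of~\cite{SAKS}.

Several methods reduce the table of \textsc{Saga}. Gower, Richt\'arik and Bach~\cite{GRB} store one vector per block of a fixed partition and sample whole blocks. Jhunjhunwala et al.~\cite{FedVARP} store one vector per cluster under uniform sampling, and their bound retains a variance term. Raj and Stich~\cite{RS} store few vectors, together with a discrete record for each index.

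Lower bounds for finite sums~\cite{LZ,WS,HLOY} count gradient evaluations and do not depend on memory. Arjevani~\cite{Arj} and Arjevani et al.~\cite{ADJL} study algorithms that do not see the sampled indices; our schemes do see them. Stationary iterations are an established setting for lower bounds~\cite{ASS} and for trade-offs between rate and sensitivity to external noise~\cite{VL}. In our problem the noise comes from the sampling, and a scheme can try to cancel it.

Two lines of work on memory are closest to ours. Ryu~\cite{Ryu} and Malitsky and Tam~\cite{MT} determine how many vectors a deterministic resolvent splitting needs in order to have the right fixed points. Those results concern neither sampling nor rates. Raz and Zhan~\cite{RZ} and Dinur~\cite{Din} prove quadratic time--space trade-offs for computing Boolean functions from randomly sampled input bits; see also~\cite{GSV}. They allow time-varying algorithms and count bits. We allow real numbers of unlimited precision, require stationarity, and obtain an exponential trade-off. We know of no earlier lower bound on the linear rate of a variance-reduced method in terms of the number of vectors it stores.

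Our proofs adapt several known ideas. Lemma~\ref{lem:span} is a subspace version of Karger's sampling argument for matroids~\cite{Kar}. Lemma~\ref{lem:weights} is a block version of the leverage score reweighting of Cohen et al.~\cite{CLM}. The scalar case of Lemma~\ref{lem:seq}$(a)$ is classical in the theory of rational orthonormal bases~\cite{NG}. Algorithm~\ref{alg:block} is Finito~\cite{Finito}, or dual-free \textsc{Sdca}~\cite{SS}, applied to blocks, and its analysis follows~\cite{SS}.

\section{Stationary variance reduction schemes}\label{sec:schemes}

Fix integers $1\le s<n$ and $1\le m\le n$. A \emph{stationary scheme} has a state $z\in\R^{mp}$, from which it reads its estimate of $\ws$. In epoch $t$ it receives a uniformly random set $S_t\subset[n]$ of size $s$ and an independent random seed $\omega_t$. It has unrestricted access to the components $f_i$ with $i\in S_t$, and it knows their indices. It may also evaluate any number of differences $\nabla f_i(w)-\nabla f_i(w')$, for any $i\in[n]$. It then updates $z$ by a rule that does not depend on $t$. Time and workspace within an epoch are unlimited.

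\cheap is such a scheme with $m=1$. From $w_0=\widetilde w_{t-1}$ it takes the steps
\[
w_j=w_{j-1}-\eta\Bigl(\nabla f_{i_j}(w_{j-1})-\nabla f_{i_j}(w_0)+\frac1s\sum_{i\in S_t}\nabla f_i(w_0)\Bigr),
\]
with $i_j$ uniform in $[n]$, and sets $\widetilde w_t=\frac1K\sum_{j<K}w_j$. A variant that used its inner gradients individually would fit the model with $s+K$ in place of $s$, provided $s+K<n$.

\paragraph{The test family.}
All our lower bounds use the problems
\begin{equation}\label{eq:test}
f_i(w)=\frac\gamma2\|w-a_i\|^2,\qquad a=(a_1,\dots,a_n)\in\R^{np}.
\end{equation}
They belong to the class~\eqref{eq:problem} for every $L\ge\gamma$. For $L=\gamma$ they are the whole class, up to additive constants. Put $\bar a=\frac1n\sum_ia_i$ and $\var(a)=\frac1n\sum_i\|a_i-\bar a\|^2$. Then
\[
\ws=\bar a,\qquad F(w)-F(\ws)=\tfrac\gamma2\|w-\bar a\|^2,\qquad \sigma^2=\gamma^2\var(a).
\]
Gradient differences do not depend on $a$, so an epoch sees only $a_{S_t}=(a_i)_{i\in S_t}$.

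The batch mean $\bar a_S$ is unbiased, and $\E\|\bar a_S-\bar a\|^2=\frac{n-s}{s(n-1)}\var(a)$. On~\eqref{eq:test}, with $0<\eta\gamma\le1$ and $K\ge2$, an epoch of \cheap is
\[
\widetilde w_t=r\,\widetilde w_{t-1}+(1-r)\,\bar a_{S_t},\qquad r=\frac1K\sum_{j<K}(1-\eta\gamma)^j\in(0,1).
\]
Consequently
\begin{equation}\label{eq:cheap}
\E\|\widetilde w_T-\bar a\|^2=r^{2T}\|\widetilde w_0-\bar a\|^2+(1-r^{2T})\,\frac{1-r}{1+r}\cdot\frac{n-s}{s(n-1)}\var(a).
\end{equation}

\paragraph{A block scheme.}
Suppose that $m$ divides $n$. Split $[n]$ into $m$ blocks of equal size, and let $F_b$ be the average of the components in block $b$. Algorithm~\ref{alg:block} updates a block only when the batch happens to contain all of it. It discards nearly all the data it receives, yet on~\eqref{eq:test} no floor-free scheme with the same memory is faster.

\begin{algorithm}[ht]
\caption{Block scheme}\label{alg:block}
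\begin{algorithmic}[1]
\STATE \textbf{Input}: $z^1,\dots,z^m\in\R^p$, $\alpha\in(0,1]$, $s$, $T$. Set $w_0=\frac1m\sum_bz^b$.
\FOR{$t=1,\dots,T$}
\STATE Draw a uniformly random batch $S_t$ of size $s$.
\FOR{every block $b$ contained in $S_t$}
\STATE $z^b\leftarrow(1-\alpha)z^b+\alpha\bigl(w_{t-1}-\gamma^{-1}\nabla F_b(w_{t-1})\bigr)$.
\ENDFOR
\STATE $w_t=\frac1m\sum_bz^b$.
\ENDFOR
\STATE \textbf{Output}: $w_T$.
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $M=mp$ and $q=s/n$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. A matrix with $np$ columns or rows is divided into $n$ blocks indexed by $i\in[n]$. For real $k\ge1$, let
\[
\pi(k)=\prod_{j=s+1}^n\Bigl(1-\frac kj\Bigr)\quad\text{if }k\le s,\qquad \pi(k)=0\quad\text{if }k>s.
\]
For integer $k$, this is the probability that a batch contains $k$ given indices. Since $1-k/j\le(1-1/j)^k$, we always have $\pi(k)\le q^k$. Finally, let
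\[
\phi_m(\rho)=\frac1m\cdot\frac{1-\sqrt\rho}{1+\sqrt\rho}\cdot\frac{n-s}{s(n-1)} .
\]

\paragraph{Assumptions.}
We constrain a scheme only through its behavior on~\eqref{eq:test}.

\begin{assumption}[Stationarity]\label{ass:stat}
There are measurable maps $\Phi$ and $\Psi$ with
\[
z_t=\Phi(z_{t-1},a_{S_t};S_t,\omega_t)\in\R^M,\qquad w_t=\Psi(z_t).
\]
The pairs $(S_t,\omega_t)$ are i.i.d., and $S_t$ is uniform among the sets of size $s$.
\end{assumption}

\begin{assumption}[Smooth rest point]\label{ass:rest}
The map $\Psi$ and, for almost every $(S,\omega)$, the map $\Phi(\cdot,\cdot\,;S,\omega)$ vanish at the origin and are differentiable there.
\end{assumption}

Thus, when every component is minimized at $0$, some state reports the correct answer and does not move. Labeling that state $0$ is a choice of coordinates. With constant parameters, both assumptions hold for \cheap, the method of~\cite{LJ}, \textsc{Saga}, and \textsc{Sgd} with momentum or clipping.

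Let $0<\rho<1$ and $\phi\ge0$. A scheme \emph{attains} $(\rho,\phi)$ if there are a constant $C$ and a neighborhood of the origin such that, for all $(z_0,a)$ in that neighborhood and all $T\ge0$,
\begin{equation}\label{eq:attain}
\E\|w_T-\bar a\|^2\le C\rho^T\bigl(\|z_0\|^2+\|a\|^2\bigr)+\phi\var(a).
\end{equation}
This is a local form of~\eqref{eq:shape}. The constant $C$ may depend on the scheme and on all parameters. As in~\cite{SAKS}, the initial state is arbitrary, so the guarantee cannot rely on a preliminary full pass.

\subsection{Guarantees}

\begin{theorem}[Rate without a floor]\label{thm:rate}
Under Assumptions~\ref{ass:stat}--\ref{ass:rest}, if a scheme attains $(\rho,0)$, then $m\ge n/s$ and
\[
1-\rho\le\pi(n/m).
\]
\end{theorem}

\begin{theorem}[Floor at faster rates]\label{thm:floor}
For every $\eps\in(0,1)$ there is a constant $c$ with the following property. Let $s\le(1-\eps)n$ and $n/m\ge c\log(np)$. Define $\theta$ by
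\[
1-\rho=(s/n)^{\theta n/m},
\]
and suppose that $\theta\le1-\eps$. Under Assumptions~\ref{ass:stat}--\ref{ass:rest}, if a scheme attains $(\rho,\phi)$, then
\[
\phi\ge(1-\eps)\cdot\max\{1/p,\;1-\theta\}\cdot\phi_m(\rho).
\]
\end{theorem}

The matching upper bounds are proved in Appendix~\ref{app:upper}.

\begin{theorem}[Attainment]\label{thm:upper}
$(a)$ Let $m\ge n/s$ divide $n$, and put $\pi=\pi(n/m)$. On every problem~\eqref{eq:problem}, Algorithm~\ref{alg:block} with $\alpha=\bigl(1+(L/\gamma-1)(1/m+\pi)\bigr)^{-1}$ satisfies
\[
\E\|w_T-\ws\|^2\le(1-\alpha\pi)^T\cdot\frac1m\sum_{b=1}^m\bigl\|z_0^b-\ws+\gamma^{-1}\nabla F_b(\ws)\bigr\|^2 .
\]
$(b)$ For every $m$, $\rho$ and $\phi>\phi_m(\rho)$, some linear stationary scheme attains $(\rho,\phi)$ on~\eqref{eq:test}.
\end{theorem}

These statements fit together as follows.
\begin{itemize}
\item[$(i)$] For $L=\gamma$ we have $\alpha=1$, so Theorem~\ref{thm:rate} is exact whenever $m$ divides $n$. It is sharp up to a factor $1+o(1)$ in $1-\rho$ whenever, in addition, $L/\gamma=o(\min\{m,1/\pi\})$ replaces $L=\gamma$.
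\item[$(ii)$] If $m=o(n/\log(np))$ and $1-\rho\ge n^{-O(1)}$, then $\theta\to0$. The optimal floor on~\eqref{eq:test} is then $(1+o(1))\phi_m(\rho)$. By~\eqref{eq:cheap}, \cheap has floor exactly $\phi_1(\rho)$.
\item[$(iii)$] For $p=1$ the transition is abrupt. The optimal floor is $(1+o(1))\phi_m(\rho)$ for all $\theta\le1-\eps$. If also $m$ divides $n$ and $k=n/m=o(s)$, it is zero for $\theta\ge1+\eps$, because $\pi(k)\ge q^k(1-k/s)^k$. For $p>1$ and exponentially slow rates, our upper and lower bounds differ by the factor $\max\{1/p,1-\theta\}$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:rate}}

We first reduce to a linear scheme. We then show that its accumulated error is a quadratic form of rank at most $M$. An epoch cannot decrease this form in directions that the unsampled components can account for, and low rank makes such directions abundant.

\begin{lemma}[Linearization]\label{lem:lin}
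If a scheme attains $(\rho,\phi)$, then~\eqref{eq:attain} holds for all $(z_0,a)$ for a linear scheme
\begin{equation}\label{eq:linear}
z_t=U_tz_{t-1}+V_ta,\qquad w_t=Oz_t,
\end{equation}
on $\R^M$. Here the triples $(S_t,U_t,V_t)$ are i.i.d., and the blocks of $V_t$ outside $S_t$ are zero.
\end{lemma}

\begin{proof}
Let $(U_t,V_t)$ and $O$ be the derivatives of $\Phi$ and $\Psi$ at the origin. Run the original scheme on $(\lambda z_0,\lambda a)$. By the chain rule, $w_T/\lambda$ converges almost surely to the output of~\eqref{eq:linear} as $\lambda\to0$. Divide~\eqref{eq:attain} by $\lambda^2$ and apply Fatou's lemma.
\end{proof}

\begin{lemma}[Unsampled components nearly span]\label{lem:span}
Let $k\ge1$, and let $E_1,\dots,E_n$ be $p$-dimensional subspaces of a space of dimension at most $np/k$. There is a subspace $W$, meeting some $E_i$ nontrivially, such that
\[
\E\dim\Bigl(W\cap\sum_{i\notin S}E_i\Bigr)\ge(1-\pi(k))\dim W .
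\]
\end{lemma}

\begin{proof}
Choose $W\ne0$ to maximize $\sum_i\dim(E_i\cap W)/\dim W$, and call the maximum $k^*$. The whole space shows that $k^*\ge k$. By maximality, every subspace $W'\subseteq W$ satisfies
\begin{equation}\label{eq:dense}
\sum_{i=1}^n\bigl(\dim(E_i\cap W)-\dim(E_i\cap W')\bigr)\ge k^*(\dim W-\dim W').
\end{equation}
Reveal the $n-s$ indices outside $S$ in random order. Let $W_j$ be the sum of the spaces $E_i\cap W$ over the first $j$ of them, and let $d_j=\dim W-\dim W_j$. For $W'=W_j$, the $i$th summand in~\eqref{eq:dense} is the amount by which adding $i$ would decrease $d_j$. It vanishes for indices already revealed. The next index is uniform among the other $n-j$, so
\[
\E\,d_{j+1}\le\Bigl(1-\frac k{n-j}\Bigr)\E\,d_j .
\]
If $k\le s$, this gives $\E\,d_{n-s}\le\pi(k)\dim W$. If $k>s$, apply~\eqref{eq:dense} to $W_{n-s}$. At most $s$ summands are nonzero, and each is at most $d_{n-s}$. Hence $sd_{n-s}\ge kd_{n-s}$, and $d_{n-s}=0$. In both cases we conclude from $W_{n-s}\subseteq W\cap\sum_{i\notin S}E_i$.
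\end{proof}

\textbf{A form of low rank.}
Consider the scheme~\eqref{eq:linear} with $\phi=0$. Fix $\rho'\in(\rho,1)$ and define
\[
\cE(z,a)=\sum_{t\ge0}(\rho')^{-t}\,\E\bigl[\|Oz_t-\bar a\|^2\bigm|z_0=z\bigr].
\]
By~\eqref{eq:attain}, this is a finite positive semidefinite quadratic form on $\R^M\times\R^{np}$. Stationarity gives
\begin{equation}\label{eq:drift}
\E\,\cE(Uz+Va,a)=\rho'\bigl(\cE(z,a)-\|Oz-\bar a\|^2\bigr)\le\rho'\,\cE(z,a).
\end{equation}
Hence $\E\,\cE(z_t,a)\to0$, and $\inf_z\cE(z,a)=0$ for every $a$. A nonnegative quadratic polynomial attains its infimum. The kernel of $\cE$ therefore projects onto $\R^{np}$, and $\cE$ has rank at most $M$. In particular,
\[
\cE(0,a)=\|\Gamma a\|^2\qquad\text{for some }\Gamma\in\R^{M\times np}.
\]
The term $t=0$ shows that $\|\Gamma a\|\ge\|\bar a\|$. So each block $\Gamma_i$ is injective, and its range $E_i$ has dimension $p$. Apply Lemma~\ref{lem:span} inside the range of $\Gamma$, with $k=n/m$, to obtain $W$.

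\textbf{One epoch.}
For $a\in\ker\Gamma$, \eqref{eq:drift} gives $\cE(Va,a)=0$ almost surely. Taking a basis of $\ker\Gamma$, we see that
\[
\mathcal R(\Gamma a):=\cE(Va,a)
\]
almost surely defines a positive semidefinite form on the range of $\Gamma$. By~\eqref{eq:drift}, $\E\,\mathcal R(y)\le\rho'\|y\|^2$ for every fixed $y$. If $a$ vanishes on $S$, then $Va=0$. Thus $\mathcal R(y)=\|y\|^2$ for all $y\in\sum_{i\notin S}E_i$. Taking the trace of $\mathcal R$ on $W$ yields
\[
\rho'\dim W\ge\E\tr(\mathcal R|_W)\ge\E\dim\Bigl(W\cap\sum_{i\notin S}E_i\Bigr)\ge(1-\pi(n/m))\dim W .
\]
Let $\rho'\downarrow\rho$. Since $\rho<1$, we also get $\pi(n/m)>0$, which means $m\ge n/s$. \qed

\subsection{Proof of Theorem~\ref{thm:floor}}

The mean weights that a scheme gives to past batches must sum to about one. Its memory and rate limit how thinly these weights can be spread. We show that, outside a very rare set of batches, every weight brings its full share of variance. Three lemmas prepare the argument.

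\begin{lemma}[Reweighting]\label{lem:weights}
Let $A_1,\dots,A_n\in\R^{d\times p}$ with $d\le M$, and let $h,\delta>0$. There are matrices $0\prec P_i\preceq I_p$ such that, with
\[
G=\delta I+\sum_iA_iP_iA_i^\top,\qquad B_i=G^{-1/2}A_iP_i^{1/2},
\]
we have $B_i^\top B_i\preceq h^{-1}I$ for all $i$, and $\sum_i\tr P_i\ge np-Mh$.
\end{lemma}

\begin{proof}
Minimize $\log\det G-h^{-1}\sum_i\log\det P_i$ over $0\prec P_i\preceq I$. The minimum exists because $G\succeq\delta I$ and the objective diverges as any $P_i$ becomes singular. For a unit vector $x$, replace $P_i$ by $P_i+\lambda P_i^{1/2}xx^\top P_i^{1/2}$. The derivative of the objective at $\lambda=0$ is $\|B_ix\|^2-1/h$. Small negative $\lambda$ is feasible, so $\|B_ix\|^2\le1/h$.

If $x$ is an eigenvector of $P_i$ with eigenvalue below $1$, small positive $\lambda$ is feasible too, and $\|B_ix\|^2=1/h$. Since $\sum_i\|B_i\|^2\le d$, at most $Mh$ of the $np$ eigenvalues of the $P_i$ are below $1$.
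\end{proof}

\begin{lemma}[Good batches]\label{lem:good}
For $\eps,\zeta\in(0,1)$ there is $\nu=\nu(\eps,\zeta)>0$ with the following property. In the setting of Lemma~\ref{lem:weights}, call $S$ \emph{good} if
\begin{equation}\label{eq:good}
\delta I+\sum_{i\notin S}A_iP_iA_i^\top\succeq\nu G .
\end{equation}
If $q\le1-\eps$, then $\Prob(S\text{ is not good})\le(n+1)M\,q^{(1-\zeta)h}$.
\end{lemma}

\begin{proof}
First let $S$ contain each index independently with probability $q$. Condition~\eqref{eq:good} says that $X=\delta G^{-1}+\sum_{i\notin S}B_iB_i^\top\succeq\nu I$. We use the inequality
\[
\E\tr\exp\Bigl(\sum_jX_j\Bigr)\le\tr\exp\Bigl(\sum_j\log\E e^{X_j}\Bigr),
\]
valid for independent random symmetric matrices~\cite[Lemma~3.4]{Tro}.

For $\lambda>0$, the function $\psi(x)=\log(q+(1-q)e^{-\lambda x})$ is convex and vanishes at $0$. Hence $\psi(x)\le x\psi(1)$ on $[0,1]$. Also $-\lambda\le\psi(1)$. Since $\delta G^{-1}+\sum_iB_iB_i^\top=I$,
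\[
\E\tr e^{-\lambda hX}\le\tr\exp\Bigl(-\lambda h\delta G^{-1}+\sum_i\psi(hB_iB_i^\top)\Bigr)\le Me^{h\psi(1)} .
\]
By Markov's inequality, \eqref{eq:good} fails with probability at most $M\bigl(e^{\lambda\nu}(q+e^{-\lambda})\bigr)^h$.

Choose $b>1$ with $1+(1-\eps)^{b-1}\le(1-\eps)^{-\zeta/2}$, and set $e^{-\lambda}=q^b$ and $\nu=\zeta/(2b)$. The bound is then at most $Mq^{(1-\zeta)h}$. Finally, condition on $|S|=s$. This is the most likely size, so it has probability at least $1/(n+1)$.
\end{proof}

\begin{lemma}[Responses of low order]\label{lem:seq}
Let $H_t=O\bar U^tB\in\R^{p\times p}$ for $t\ge0$, where $\bar U$ is a square matrix of size at most $M$ and spectral radius at most $r<1$. Put $T_0=M\lceil\log(4M)/(1-r)\rceil$. Then:
\begin{itemize}
\item[$(a)$] $\bigl(\tr\sum_tH_t\bigr)^2\le M\,\frac{1+r}{1-r}\sum_t\|H_t\|^2$;
\item[$(b)$] $\sum_{t\ge jT_0}\|H_t\|^2\le9^{-j}\sum_t\|H_t\|^2$ for every integer $j\ge0$;
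\item[$(c)$] $\|\Delta\|\le2\max_{t\le T_0}\|\Delta+H_t\|$ for every $\Delta\in\R^{p\times p}$.
\end{itemize}
\end{lemma}

\begin{proof}
The kernel of the Gramian $\sum_t(\bar U^\top)^tO^\top O\bar U^t$ is invariant under $\bar U$ and annihilated by $O$. After passing to the quotient and changing basis, we may assume that the Gramian is $I$. Then $\sum_t\|H_t\|^2=\|B\|^2$ and $O^\top O=I-\bar U^\top\bar U$. Let $N=(I-\bar U)^{-1}$, so that $\sum_tH_t=ONB$ and $\bar UN=N-I$. Then
\begin{equation}\label{eq:kernel}
\|ON\|^2=\tr\bigl(N^\top N-(N-I)^\top(N-I)\bigr)=\tr(2N-I)=\sum_{\mu}\frac{1+\mu}{1-\mu},
\end{equation}
where $\mu$ runs over the eigenvalues of $\bar U$. Cauchy--Schwarz gives $(a)$.

Let $J=T_0/M$, so that $r^J\le1/(4M)$. Multiply the characteristic polynomial of $\bar U^J$ by a power of the variable to get a monic polynomial $\sum_{l\le M}\chi_lx^l$ of degree $M$. Then $\sum_{l<M}|\chi_l|\le(1+\frac1{4M})^M-1<\frac13$. By Cayley--Hamilton, $\sum_{l\le M}\chi_lH_{t+lJ}=0$ for all $t$. So the $\ell_2$ norm of the tail from $t+T_0$ is at most a third of that from $t$, which gives $(b)$. For $(c)$, use
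\[
\Bigl(\sum_l\chi_l\Bigr)\Delta=\sum_l\chi_l(\Delta+H_{lJ}),\qquad \sum_l\chi_l\ge\tfrac23,\qquad\sum_l|\chi_l|\le\tfrac43. \qedhere
\]
\end{proof}

We now prove the theorem. Put $k=n/m$ and $\zeta=\eps^4/10^4$. Below, $o(1)$ denotes a quantity that tends to zero as $c\to\infty$ for fixed $\eps$, uniformly in everything else. We may assume $\phi\le\phi_m(\rho)$. Then $\phi\le1-\rho=q^{\theta k}$, and so
\begin{equation}\label{eq:phismall}
\phi\le1,\qquad\phi\theta\le\theta(1-\eps)^{\theta k}=o(1).
\end{equation}

\textbf{Reduction to a martingale.}
Take the linear scheme of Lemma~\ref{lem:lin}. For $\rho'\in(\rho,1)$, let
\[
\|z\|_*^2=\sum_{t\ge0}(\rho')^{-t}\,\E\|OU_t\cdots U_1z\|^2 .
\]
This is finite by~\eqref{eq:attain} with $a=0$. As in~\eqref{eq:drift},
\begin{equation}\label{eq:contract}
\E\|Uz\|_*^2\le\rho'\|z\|_*^2 .
\end{equation}
The kernel of this seminorm does not depend on $\rho'$. It is annihilated by $O$ and is almost surely invariant under $U$. We pass to the quotient, which leaves the outputs unchanged and makes $\|\cdot\|_*$ a norm.

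The matrix $V$ is now square integrable. Indeed, some finite partial sum of the series already defines a norm. Each vector $OU_{t+1}\cdots U_2V_1a$ is square integrable, because it is the difference between the outputs of two runs started from the zero state at times $0$ and $1$. Conditioning on $V_1$ gives the claim.

Let $A=(I-\E U)^{-1}\E V$, which is well defined by~\eqref{eq:contract}. Put
\[
\Lambda_t=OU_1\cdots U_t,\qquad R_t=\Lambda_t(U_{t+1}-I),\qquad\cL_t=\sum_{j<t}\Lambda_jV_{j+1}+\Lambda_tA .
\]
By~\eqref{eq:contract}, $\Sigma:=\sum_t\E\|R_t\|^2$ is finite. The increments
\begin{equation}\label{eq:D}
D_t=\cL_{t+1}-\cL_t=\Lambda_tV_{t+1}+R_tA
\end{equation}
are martingale differences, because $\E[V+(U-I)A]=0$. Reversing the order of the draws shows that $\cL_Ta$ has the law of $w_T$ started from $z_0=Aa$. The quantity $\E\|\cL_Ta-\bar a\|^2$ is nondecreasing in $T$. Letting $T\to\infty$ in~\eqref{eq:attain} therefore gives, for all $a$ and $t$,
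\begin{equation}\label{eq:two}
\E\|\cL_ta-\bar a\|^2\le\phi\var(a),\qquad\sum_{j\ge0}\E\|D_ja\|^2\le\phi\var(a).
\end{equation}

\textbf{The hard data.}
Apply Lemmas~\ref{lem:weights} and~\ref{lem:good} to the blocks of $A$, with $h=(\theta+2\zeta)k$ and any $\delta>0$. Let $P$ be block diagonal with blocks $P_i$, and let $\bar P=\frac1n\sum_iP_i$. Since $\bar P\preceq I$,
\begin{equation}\label{eq:trace}
\tr\bar P^{1/2}\ge\tr\bar P\ge(1-\theta-2\zeta)p\ge\eps p/2 .
\end{equation}
A vector $a$ with a single nonzero block has $\var(a)=\frac{n-1}{n^2}\|a\|^2$. Summing~\eqref{eq:two} over the columns of $P^{1/2}$ gives
\begin{equation}\label{eq:budget}
\sum_t\E\|D_tP^{1/2}\|^2\le\frac{n-1}n\,\phi\tr\bar P .
\end{equation}

Let $\beta$ be the probability that a batch is not good. Since $(1-\zeta)h\ge(\theta+\zeta)k$,
\[
\beta\le(n+1)M\,q^{\zeta k}(1-\rho)=o(1)\cdot(1-\rho).
\]
Let $\bar U$ and $\bar V$ be the means of $U$ and $V$ given a good batch. By~\eqref{eq:contract} and Jensen's inequality, with $\rho'\downarrow\rho$, the spectral radius of $\bar U$ is at most $r=\sqrt{\rho/(1-\beta)}$. Take $T_0$ from Lemma~\ref{lem:seq}, and let $T_1=\lceil k\rceil T_0$. Using $M,k\le np$ and $k\ge c\log(np)$, we obtain
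\begin{equation}\label{eq:horizon}
\frac{1+r}{1-r}=(1+o(1))\frac{1+\sqrt\rho}{1-\sqrt\rho},\qquad\beta T_1=O\bigl((np)^5q^{\zeta k}\bigr)=o(1).
\end{equation}

Let $\mathcal G_t$ be the event that the first $t$ batches are good. Let $Y\in\R^{np\times p}$ have blocks $Y_i=P_i\bar P^{-1/2}$. We study the mean response
\[
H_t=\E[\Lambda_tV_{t+1}Y\mid\mathcal G_{t+1}]=O\bar U^t\bar VY,\qquad H=\sum_{t\ge0}H_t .
\]

\textbf{The response has a large sum.}
The blocks of $Y$ average to $\bar P^{1/2}$. Since $P_i^2\preceq P_i$, the values of $\var$ on the columns of $Y$ sum to at most $p-\tr\bar P\le(\theta+2\zeta)p$. By~\eqref{eq:two},
\[
\bigl\|\E[\cL_tY\mid\mathcal G_t]-\bar P^{1/2}\bigr\|^2\le(1-\beta)^{-t}\,\phi\,(\theta+2\zeta)p .
\]
For $t\le T_0$ and large $c$, this is at most $4\zeta p$, by~\eqref{eq:phismall} and~\eqref{eq:horizon}. On the other hand,
\[
\E[\cL_tY\mid\mathcal G_t]=H+O\bar U^t\bigl(A-(I-\bar U)^{-1}\bar V\bigr)Y .
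\]
Lemma~\ref{lem:seq}$(c)$, applied to the last term, gives $\|H-\bar P^{1/2}\|\le4\sqrt{\zeta p}$. Together with~\eqref{eq:trace},
\begin{equation}\label{eq:gain}
\tr H\ge\tr\bar P^{1/2}-4p\sqrt\zeta\ge(1-\eps/10)\tr\bar P^{1/2}.
\end{equation}

\textbf{The response has small energy.}
Fix $t$, write $S=S_{t+1}$, and put
\[
\Omega_t^2=\|D_tP^{1/2}\|^2+\delta\|R_t\|^2 .
\]
For $i\notin S$, block $i$ of $D_t$ equals $R_tA_i$. When $S$ is good, \eqref{eq:good} therefore implies
\begin{equation}\label{eq:R}
\|R_tG^{1/2}\|^2\le\Omega_t^2/\nu .
\end{equation}

Let $e_i=1$ for $i\in S$, and $e_i=-s/(n-s)$ otherwise. Then $\E e_i^2=\frac s{n-s}$, and $\E e_ie_j=-\frac1{n-1}\cdot\frac s{n-s}$ for $i\ne j$. Fix $Z\in\R^{p\times p}$ with $\|Z\|=1$, and put $X_i=P_i^{1/2}\bar P^{-1/2}Z$, so that $\sum_i\|X_i\|^2=n$. Let $X^e$ be the matrix with row blocks $e_iX_i$. Then
\begin{equation}\label{eq:moments}
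\E\|X^e\|^2=\frac{ns}{n-s},\qquad
\E\Bigl\|\sum_ie_iB_iX_i\Bigr\|^2\le\frac{2s}{n-s}\sum_i\|B_iX_i\|^2\le\frac2h\cdot\frac{ns}{n-s}.
\end{equation}
The matrices $YZ$ and $P^{1/2}X^e$ agree on the blocks in $S$. Hence, by~\eqref{eq:D},
\[
\Lambda_tV_{t+1}YZ=\Lambda_tV_{t+1}P^{1/2}X^e=D_tP^{1/2}X^e-R_tG^{1/2}\sum_ie_iB_iX_i .
\]
On $\mathcal G_{t+1}$, \eqref{eq:R} now gives
\[
\bigl|\tr(\Lambda_tV_{t+1}YZ)\bigr|\le\Omega_t\Bigl(\|X^e\|+\nu^{-1/2}\Bigl\|\sum_ie_iB_iX_i\Bigr\|\Bigr).
\]
Integrate over $\mathcal G_{t+1}$, apply Cauchy--Schwarz and~\eqref{eq:moments}, and maximize over $Z$. The result is
\[
(1-\beta)^{t+1}\|H_t\|\le\Bigl(1+\sqrt{\tfrac2{\nu h}}\Bigr)\sqrt{\frac{ns}{n-s}\,\E\,\Omega_t^2}.
\]
Here $\nu h\ge2\nu\zeta k\to\infty$. Square and sum over $t<T_1$, using~\eqref{eq:budget} and~\eqref{eq:horizon}. By Lemma~\ref{lem:seq}$(b)$, the terms with $t\ge T_1$ make up at most a fraction $9^{-k}$ of $\sum_t\|H_t\|^2$. Thus
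\begin{equation}\label{eq:energy}
\sum_{t\ge0}\|H_t\|^2\le(1+o(1))\,\frac{s(n-1)}{n-s}\,\bigl(\phi\tr\bar P+2\delta\Sigma\bigr).
\end{equation}

\textbf{Comparison.}
Insert~\eqref{eq:gain} and~\eqref{eq:energy} into Lemma~\ref{lem:seq}$(a)$, and use~\eqref{eq:horizon} and $M=mp$:
\[
\phi+\frac{2\delta\Sigma}{\tr\bar P}\ge(1-o(1))(1-\eps/10)^2\,\phi_m(\rho)\cdot\frac{(\tr\bar P^{1/2})^2}{p\tr\bar P}.
\]
The last fraction is at least $1/p$. By~\eqref{eq:trace}, it is also at least $1-\theta-2\zeta\ge(1-\eps/10)(1-\theta)$. Take $c$ large enough that the $o(1)$ term is below $\eps/2$. Since $\tr\bar P\ge\eps p/2$ and $\Sigma$ does not depend on $\delta$, letting $\delta\to0$ finishes the proof. \qed

\section{Numerical values}

Theorem~\ref{thm:rate} has no hidden constants, so it can be evaluated directly. Table~\ref{tab:values} does so for $n=2000$ and three of the batch sizes in the synthetic experiments of~\cite{SAKS}. With batches containing a tenth of the data, halving the memory from $n$ vectors slows the best floor-free scheme by a factor of about ten. Reducing it to $n/20$ vectors slows it by a factor above $10^{19}$.

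\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
 & $m=2000$ & $m=1000$ & $m=500$ & $m=200$ & $m=100$\\
\midrule
$s=200$ & $1.0\cdot10^{-1}$ & $1.0\cdot10^{-2}$ & $9.7\cdot10^{-5}$ & $8.1\cdot10^{-11}$ & $4.1\cdot10^{-21}$\\
$s=10$ & $5.0\cdot10^{-3}$ & $2.3\cdot10^{-5}$ & $3.2\cdot10^{-10}$ & $3.6\cdot10^{-27}$ & $0$\\
$s=1$ & $5.0\cdot10^{-4}$ & $0$ & $0$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\caption{The largest value of $1-\rho$ attainable without a floor on~\eqref{eq:test}, for $n=2000$. A zero means that the floor cannot be removed at any linear rate.}
\label{tab:values}
\end{table}

\section{Conclusions}

The neighborhood in the guarantee of \cheap is forced by its use of uniform batches, a fixed update rule and little memory. Among such schemes, $m$ vectors reduce the floor by at most a factor of about $m$ at practical rates. Removing the floor costs at least $(n/s)^{n/m}$ epochs, up to a constant, for each asymptotic halving of the error.

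The restriction to stationary schemes matters. A scheme with a pointer into the data can assemble a full gradient over many epochs and escape the exponential bound. Appendix~\ref{app:counter} shows how large such a pointer must be.

We leave three questions open: the exact rate when $m$ does not divide $n$, whether the factor $1-\theta$ in Theorem~\ref{thm:floor} is attained for large $p$, and whether the floor $\phi_m(\rho)$ can be attained for $L>\gamma$.

\begin{small}

\end{small}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\textbf{Part $(a)$.}
Put $\tau=L/\gamma-1$. Consider one epoch that starts at $w$, and let $e=w-\ws$. Define
\[
e_b=z^b-\ws+\gamma^{-1}\nabla F_b(\ws),\qquad g_b=\gamma^{-1}\bigl(\nabla F_b(w)-\nabla F_b(\ws)\bigr),\qquad u_b=e-g_b-e_b .
\]
The $e_b$ average to $e$, and the $u_b$ average to $-\gamma^{-1}\nabla F(w)$. The epoch replaces $e_b$ by $e_b+\alpha I_bu_b$, where $I_b$ indicates that the batch contains block $b$. Let
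\[
\mathcal A=\frac1m\sum_b\|e_b\|^2,\qquad\mathcal B=\|e\|^2,\qquad\mathcal D=\frac1m\sum_b\|u_b\|^2,\qquad\mathcal X=\gamma^{-1}\langle\nabla F(w),e\rangle .
\]
Strong convexity gives $\mathcal X\ge\mathcal B$. Convexity and smoothness of $F_b$ give $\|g_b\|^2\le(\tau+1)\langle g_b,e\rangle$. Therefore
\[
\frac1m\sum_b\|e-g_b\|^2\le\mathcal B-2\mathcal X+(\tau+1)\mathcal X\le\tau\mathcal X .
\]
We have $\E I_b=\pi$ and $\|e_b+\alpha u_b\|^2=(1-\alpha)\|e_b\|^2+\alpha\|e-g_b\|^2-\alpha(1-\alpha)\|u_b\|^2$. Writing a superscript $+$ for values after the epoch,
\[
\E\mathcal A^+\le(1-\alpha\pi)\mathcal A+\alpha\pi\tau\mathcal X-\alpha\pi(1-\alpha)\mathcal D .
\]
For $b\ne b'$, the expectation $\E I_bI_{b'}$ has a common value in $[0,\pi^2]$. Hence $\E\|\frac1m\sum_bI_bu_b\|^2\le\pi(1/m+\pi)\mathcal D$, and
\[
\E\mathcal B^+\le\mathcal B-2\alpha\pi\mathcal X+\alpha^2\pi(1/m+\pi)\mathcal D .
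\]
Add $\tau$ times the second bound to the first. The terms in $\mathcal D$ cancel by the choice of $\alpha$. Since $\mathcal X\ge\mathcal B$,
\[
\E[\mathcal A^++\tau\mathcal B^+]\le(1-\alpha\pi)(\mathcal A+\tau\mathcal B).
\]
Iterate, and use $\mathcal B\le\mathcal A$ at times $0$ and $T$.

\textbf{Part $(b)$.}
Choose $0<r<\sqrt\rho$ with $\phi_m(r^2)\le\phi$. Let $\bar U$ be the $m\times m$ upper triangular Jordan block with eigenvalue $r$, and let $O=(1,0,\dots,0)$. The Gramian of this pair is nonsingular, so we can change basis to make it $I$. With $N=(I-\bar U)^{-1}$, identity~\eqref{eq:kernel} gives $\|ON\|^2=m\frac{1+r}{1-r}$. Put $B=(ON)^\top/\|ON\|^2$. The scalars $H_t=O\bar U^tB$ then satisfy
\[
\sum_tH_t=1,\qquad\sum_tH_t^2=\|B\|^2=\frac1m\cdot\frac{1-r}{1+r}.
\]
In each of the $p$ coordinates, run $z_t=\bar Uz_{t-1}+B\,\bar a_{S_t}$ and output $Oz_t$. The input is available as $\bar a_{S_t}=w-\frac1{\gamma s}\sum_{i\in S_t}\nabla f_i(w)$, for any $w$.

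The mean error is $O\bar U^Tz_0-\bar a\sum_{t\ge T}H_t$. Because $r^2<\rho$, its squared norm is at most $C\rho^T(\|z_0\|^2+\|a\|^2)$. The batches are independent, so the variance is at most $\frac{n-s}{s(n-1)}\var(a)\sum_tH_t^2=\phi_m(r^2)\var(a)$. \qed

\section{Counters in stationary schemes}\label{app:counter}

Give the scheme a counter $c_t\in[Q]$, updated by a fixed function of $(c_{t-1},S_t,\omega_t)$. Let $\Phi$ depend on $c_{t-1}$ and $\Psi$ on $c_t$. We require Assumption~\ref{ass:rest} for every counter value, and~\eqref{eq:attain} for every initial value. This covers periodic parameter schedules, and pointers that wait for a particular index.

\begin{theorem}[Rate with a counter]\label{thm:counter}
If $mQ\le n$ and such a scheme attains $(\rho,0)$, then
\[
1-\rho\le mpQ\cdot\pi\Bigl(\frac n{mQ}\Bigr).
\]
\end{theorem}

For fixed $s/n$ and $p\le n^{O(1)}$, a rate with $1-\rho\ge n^{-O(1)}$ therefore needs $mQ=\Omega(n/\log n)$. Conversely, two vectors and $Q=n$ suffice to avoid exponential cost. The scheme waits for the indices $1,\dots,n$ in turn and accumulates their gradients at a fixed point. It completes one exact gradient step every $n^2/s$ epochs on average.

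\begin{proof}
Linearize as in Lemma~\ref{lem:lin}, and restrict the counter to a closed communicating class. For $c$ in this class, let $\cE_c(z,a)=\sum_t\E\|w_t-\bar a\|^2$ for the run started at $(c,z)$. Let $\cN_c$ be the kernel of this form. Almost surely, a step from $c$ to $c'$ maps every $(z,a)\in\cN_c$ to $(Uz+Va,a)\in\cN_{c'}$.

The quantity $\E\,\cE_{c_t}(z_t,a)$ is the tail of a convergent series, and $\limsup_t\Prob(c_t=c)>0$. So $\inf_z\cE_c(z,a)=0$ for every $a$. As in the proof of Theorem~\ref{thm:rate}, each $\cE_c$ has rank at most $M$. Write $\sum_c\cE_c(0,a)=\|\Gamma a\|^2$, where $\Gamma$ has $MQ$ rows. Its blocks are again injective. Apply Lemma~\ref{lem:span} to their ranges $E_i$, with $k=n/(mQ)$.

Call $S$ \emph{spanning} if $W\subseteq\sum_{i\notin S}E_i$. By Markov's inequality, a batch fails to be spanning with probability at most $MQ\,\pi(k)$. Choose $a$ with a single nonzero block and $\Gamma a\in W$. Then $\bar a\ne0$.

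For a spanning batch we can write $a=a'+a''$, where $\Gamma a'=0$ and $a''$ vanishes on $S$. Thus $Va=Va'$, and $(0,a')$ lies in every $\cN_c$. It follows that
\[
(Va,0)=(Va',a')-(0,a')\in\cN_{c'} .
\]
Start from $z_0=0$. By induction, $(z_t,0)\in\cN_{c_t}$ as long as all batches are spanning, and this forces $w_t=0$. If $MQ\,\pi(k)<1$, we conclude that
\[
\E\|w_T-\bar a\|^2\ge\bigl(1-MQ\,\pi(k)\bigr)^T\|\bar a\|^2\qquad\text{for all }T,
\]
which gives the claim. Otherwise the claim is trivial.
\end{proof}

\end{document}
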